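# Sharp Measurement Bounds for Identifying Group-Invariant Signal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.**
A signal model can be learned from the outputs of one incomplete linear operator when it is invariant under a suitable group. Tachella, Chen and Davies conjectured that, for every compact group, $m>2k+\mu+1$ generic measurements identify a $k$-dimensional invariant set, where $\mu$ is the largest ratio of multiplicity to dimension among the irreducible components of the action. This paper disproves the conjecture and determines the bound that replaces it. In the sufficiency analysis, we prove that $m>2k+\max\{1,\sqrt{\mu m}\}$ is enough for every compact group and every $k\ge2$. In the necessity analysis, we show that this bound is exact for infinitely many parameters, and that the conjecture fails for some action of every compact group with more than one closed subgroup of index two.

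## 1 Introduction

### 1.1 Background

In medical and scientific imaging, complete signals are often unavailable for training. The learner sees only measurements $Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$, and these carry no information about the null space of $A$.

Equivariant imaging [4] overcomes this difficulty by assuming that the signal set is invariant under transformations such as shifts, flips or rotations. Its basic theoretical question is how many measurements determine the unknown set.

Tachella, Chen and Davies proved that $m>2k+\mu+1$ generic measurements suffice for cyclic groups [13, Theorem 9]. They conjectured the same bound for all compact groups [13, Conjecture 10]. The question matters because common symmetry groups of images, including two-dimensional shifts of a square grid, are not cyclic.

### 1.2 Main purposes and contributions

Our purpose is to settle this conjecture and to find which property of the group governs the answer. We obtain the following results.

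- We disprove the conjecture. It fails already for horizontal and vertical flips, and for two-dimensional shifts of color images (Theorems 4 and 5).
- We prove that $m>2k+\max\{1,\sqrt{\mu m}\}$ suffices for all compact groups and all sets of dimension at most $k$, for any $k\ge2$ (Theorem 3). Identification can fail when $m=2k+\sqrt{\mu m}$.
- We prove the conjectured bound for all groups with at most one closed subgroup of index two, provided that $k\ge4\mu+1$ (Theorem 3).
- We determine the exact number of measurements for two-dimensional shifts, apart from small $k$ (Theorem 5).

### 1.3 Related Work

The difficulty of learning from one incomplete operator was studied in blind compressed sensing [5]. One remedy is to use several operators. AmbientGAN [3] has guarantees for infinite families of operators, and $J$ independent generic operators identify a $k$-dimensional set when $m>k+n/J$ [12].

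Another remedy is invariance, which underlies equivariant imaging [4] and equivariant splitting [11]. Here the operators $AT_g$ are dependent, so the argument of [12] does not apply. The closest work is [13], whose theorem for cyclic groups is also presented in the recent monograph [14]. For another group, that theorem can be applied to a cyclic subgroup, at the price of much larger multiplicities. An example in [13] already shows the need for the term $2k$. Our sorting of ambiguities by rank, and the first step in the proof of Theorem 1, are in the spirit of the dimension counts in [12, 13].

We use two analytic tools. One is the regularized Brascamp–Lieb inequality of Maldague [8], which builds on [2]. The other is the identity between mutual information and mean-square error [6]. Our use of it is related to the MMSE dimension [15], to heat-flow proofs of Brascamp–Lieb inequalities [2], and to their nonlinear versions [1]. Lemma 2 resembles known bounds on the average dimension of fixed spaces [7]. Our counterexamples use the classical inner-product bent function [9].

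## 2 Model identification

### 2.1 Learning from incomplete measurements

Let a compact group $G$ act continuously on $\mathbb R^n$ by orthogonal matrices $T_g$. Every continuous linear action has this form after a change of basis. Let $\mathcal X\subset\mathbb R^n$ be invariant. The learner knows the action, the operator $A$ and the set $A\mathcal X$.

The largest invariant set with these measurements is
$$
\widehat{\mathcal X}_A=\{v\in\mathbb R^n: AT_gv\in A\mathcal X\ \text{ for all } g\in G\}.
$$
We say that $A$ *identifies* $\mathcal X$ if $\widehat{\mathcal X}_A=\mathcal X$.

We write $\operatorname{Dim}\mathcal X\le k$ if $\mathcal X$ is contained in a countable union of compact sets of upper box-counting dimension at most $k$. This includes the bounded sets and the cones considered in [13]. Such bounds add under products and are preserved by countable unions and smooth maps. We also use the standard fact [10] that
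$$
\operatorname{Dim}\mathcal Z\le d<m\quad\Longrightarrow\quad \mathcal Z\cap\ker A\subset\{0\}\ \text{ for almost every } A. \tag{1}
$$
Indeed, a compact piece of $\mathcal Z$ away from the origin is covered by at most $\delta^{-d-o(1)}$ balls of radius $\delta$. Within a bounded set of operators, those whose kernel meets a given ball have measure $O(\delta^m)$.

If $m>2k$, then (1) applied to $\mathcal X-\mathcal X$ shows that almost every $A$ is injective on $\mathcal X$. If such an $A$ identifies $\mathcal X$, no other invariant set of any dimension has the same measurements.

### 2.2 Outline of the conjecture

Suppose that the complexified action contains $c_j$ copies of an irreducible representation of dimension $s_j$, and set
$$
\mu=\max_j c_j/s_j .
$$

**Conjecture** [13]. *If $\mathcal X$ is an invariant bounded set or cone of dimension $k$, and $m>2k+\mu+1$, then almost every $A$ identifies $\mathcal X$.*

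We need two further parameters. A *sign character* is a continuous homomorphism $G\to\{\pm1\}$. Let $\nu$ be the number of sign characters. It is a power of two or infinite, and $\nu-1$ is the number of closed subgroups of index two.

Decompose $\mathbb R^n$ orthogonally into real irreducible subspaces. Let $\chi_1,\dots,\chi_{n_0}$ be the sign characters of the one-dimensional summands, with repetitions. Writing $\mathbb E$ for the Haar average, set
$$
\sigma=\max_{b\in\{\pm1\}^{n_0}}\mathbb E\Big|\sum_a b_a\chi_a(g)\Big| ,
$$
with $\sigma=0$ if $n_0=0$. Each character occurs at most $\mu$ times, so
$$
\sigma\le\mu\sqrt\nu,\qquad\text{and}\qquad \sigma\le\mu\ \text{ if }\nu\le2. \tag{2}
$$
The first bound follows from Cauchy–Schwarz and the orthogonality of characters. The second follows from $(|x+y|+|x-y|)/2=\max\{|x|,|y|\}$.

## 3 Sufficiency analysis

Throughout this section, $\operatorname{Dim}\mathcal X\le k$. We fix increasing compact sets $\mathcal K_l$ of upper box-counting dimension at most $k$ whose union $\mathcal X^*$ contains $\mathcal X$.

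### 3.1 Anchor transformations

We first replace the group by finitely many elements, which we call anchors.

**Lemma 1.** *There are $g_1,\dots,g_N\in G$ and weights $w_i>0$ with sum one whose weighted average equals the Haar average for the following functions: all polynomials of degree at most $16$ in the entries of $T_g$, and all functions $|\sum_ab_a\chi_a|$ with $b_a=\pm1$. With $T_i=T_{g_i}$, every $\beta\in\mathbb R^N$ satisfies*
$$
\Big\|\sum_iw_i\beta_iT_i\Big\|_{\rm F}^2\le\mu\sum_iw_i\beta_i^2. \tag{3}
$$

*Proof.* The listed functions span a finite-dimensional space. The Haar average of a basis lies in the convex hull of its compact set of values. Carathéodory's theorem gives the anchors and weights.

Block-diagonalize the action by a unitary matrix. For a matrix $M$, let $M_j$ be the sum of its $c_j$ diagonal blocks that belong to the $j$-th representation. Schur orthogonality and Cauchy–Schwarz give
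$$
\sum_iw_i\langle T_i,M\rangle^2=\mathbb E\langle T_g,M\rangle^2=\sum_j\frac{\|M_j\|_{\rm F}^2}{s_j}\le\mu\|M\|_{\rm F}^2 .
$$
Pairing $\sum_iw_i\beta_iT_i$ with an arbitrary $M$ and applying Cauchy–Schwarz again proves (3). ∎

### 3.2 Ambiguity scenarios

An *ambiguity* is a tuple $\omega=(A,v,x_1,\dots,x_N)$ such that
$$
x_i\in\mathcal X^*,\qquad z_i:=T_iv-x_i\in\ker A\qquad(i=1,\dots,N).
$$
Its *rank* is the dimension of the span of the $z_i$.

Suppose that $v\in\widehat{\mathcal X}_A\setminus\mathcal X$. Then we can choose all $x_i$ in $\mathcal X$, and invariance gives $z_i\ne0$. It is therefore enough to exclude two scenarios.

- *Rank one.* All $z_i$ lie on one line. This scenario determines the worst-case threshold.
- *Higher rank.* The $z_i$ span a space of dimension $r\ge2$, which places $rm$ constraints on $A$.

### 3.3 Identifiability against ambiguities of rank one

For signs $\phi\in\{\pm1\}^N$, define
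$$
F_i(v,z)=T_iv-\phi_iz .
$$
The next lemma implies that only one-dimensional summands contribute to the excess over $2k$ for these maps.

**Lemma 2.** *Let $V\subset\mathbb R^n$ be an irreducible invariant subspace of dimension $s\ge2$. Every subspace $W\subset V\times V$ satisfies*
$$
\dim W\le2\sum_iw_i\dim F_iW .
$$

*Proof.* Restrict all maps to $V$ or $V\times V$. Put $\Lambda_i=\ker F_i=\{(v,\phi_iT_iv):v\in V\}$. We must show that
$$
e(W):=2\sum_iw_i\dim(W\cap\Lambda_i)-\dim W\le0 .
$$

*Reduction to an isometry.* We have $e(W+W')+e(W\cap W')\ge e(W)+e(W')$. Hence the maximizers of $e$ are closed under intersection. Let $W$ be the smallest one, and let $p=\dim W$. We may assume $p\ge1$.

Let $W^\circ$ be the orthogonal complement of $W$ for the nondegenerate form $v^{\rm T}v'-z^{\rm T}z'$. Since $\Lambda_i^\circ=\Lambda_i$,
$$
\dim(W^\circ\cap\Lambda_i)=2s-\dim(W+\Lambda_i)=s-p+\dim(W\cap\Lambda_i).
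$$
Thus $e(W^\circ)=e(W)$, and so $W\subset W^\circ$. Consequently $W=\{(u,Bu):u\in U\}$ for a $p$-dimensional subspace $U$ and an isometry $B:U\to V$.

Let $\mathbb K$ be the algebra of maps of $V$ that commute with the action. It is isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$, of dimension $\kappa=1,2$ or $4$, and transposition is its conjugation. Its nonzero elements act on $V\times V$ and preserve every $\Lambda_i$. They therefore preserve $W$. Hence $U$ is a $\mathbb K$-subspace and $B$ is $\mathbb K$-linear.

*Second moments.* By the double centralizer theorem, the $T_g$ span the simple algebra $\operatorname{End}_{\mathbb K}(V)$, whose real dimension is $s^2/\kappa$. The symmetric operator $M\mapsto\mathbb E[\langle T_g,M\rangle T_g]$ on this algebra commutes with left and right multiplication. Its eigenspaces are two-sided ideals, so it is scalar. Its trace is $s$, so the scalar is $\kappa/s$.

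It follows that $R_g=B^{\rm T}T_g|_U\in\operatorname{End}_{\mathbb K}(U)$ satisfies
$$
\mathbb E\langle R_g,M\rangle^2=\frac\kappa s\|M\|_{\rm F}^2\qquad(M\in\operatorname{End}_{\mathbb K}(U)).
$$
The symmetric elements of $\operatorname{End}_{\mathbb K}(U)$ are the Hermitian matrices of order $p/\kappa$ over $\mathbb K$. They form a space of dimension $p(p+2-\kappa)/(2\kappa)$. Thus $S_g=(R_g+R_g^{\rm T})/2$ satisfies
$$
\mathbb E\|S_g\|_{\rm F}^2=\frac{p(p+2-\kappa)}{2s}. \tag{4}
$$

Let $d_i=\dim(W\cap\Lambda_i)$, and write $R_i,S_i$ for the values at $g_i$. If $u\in U$ and $T_iu=\phi_iBu$, then $R_iu=R_i^{\rm T}u=\phi_iu$. Hence $\phi_i$ is an eigenvalue of $S_i$ of multiplicity at least $d_i$, and $d_i\le\|S_i\|_{\rm F}^2$. By (4) and Lemma 1, we get $\sum_iw_id_i\le p/2$ unless $\kappa=1$ and $p=s$.

*The case $\kappa=1$ and $p=s$.* Now $R_g$ is orthogonal, $\mathbb E(\operatorname{tr}R_g)^2=1$ and $\mathbb E\|S_g\|_{\rm F}^2=(s+1)/2$.

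If $s\ge4$, we use $d_i\le\frac49\|\phi_iS_i+\frac12I\|_{\rm F}^2$ and $\sum_iw_i|\operatorname{tr}R_i|\le1$. They give
$$
\sum_iw_id_i\le\frac49\Big(\frac{s+1}2+1+\frac s4\Big)=\frac{s+2}3\le\frac s2 .
$$

If $s=2$, the action is not contained in $SO(2)$, because $\kappa=1$. So $\mathbb E\det R_g=0$, and the anchors for which $R_i$ is a reflection have total weight $1/2$. For them, $d_i=1=\|S_i\|_{\rm F}^2-1$. Hence $\sum_iw_id_i\le3/2-1/2=1$.

If $s=3$, let $t$ be the trace of the rotation $(\det R_g)R_g$, and let $t_i$ be its value at $g_i$. The representation $(\det T_g)T_g$ is irreducible, so $\mathbb Et=0$. We also have $\mathbb Et^2=1$ and
$$
d_i\le1+\mathbf 1[t_i=-1]+2\cdot\mathbf 1[t_i=3].
$$
If no anchor has $t_i=3$, then $d_i\le1+(t_i-1)^2/4$, whose average is $3/2$.

Otherwise, $(\det B)B=(\det T_i)T_i$ for some $i$. Then $(\det R_g)R_g$ is Haar distributed on an irreducible closed subgroup of $SO(3)$. This subgroup is tetrahedral, octahedral, icosahedral or $SO(3)$ itself, and $(\mathbb Et^3,\mathbb Et^4)$ is $(2,7)$, $(1,4)$, $(1,3)$ or $(1,3)$, respectively. We use $d_i\le1+(3t_i^2-5t_i)^2/64$, which has degree $16$ in the entries of $T_i$. In all four cases,
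$$
\sum_iw_id_i\le1+\frac{9\,\mathbb Et^4-30\,\mathbb Et^3+25}{64}\le1+\frac{31}{64}<\frac32 .\qquad∎
$$

We now state the inequality of Maldague [8]. Let $F_i:\mathbb R^d\to\mathbb R^n$ be linear surjections, let $p_i\in(0,1]$, and put
$$
e^*=\max_W\Big(\dim W-\sum_ip_i\dim F_iW\Big),
$$
where $W$ ranges over all subspaces of $\mathbb R^d$. There is a constant $C$ such that
$$
\int_{[-R,R]^d}\prod_if_i(F_i\theta)^{p_i}\,d\theta\le CR^{e^*}\prod_i\Big(\int f_i\Big)^{p_i}
$$
for all $R\ge1$ and all integrable $f_i\ge0$ that are constant on unit lattice cubes. By repeating maps, we may allow arbitrary $p_i>0$.

This inequality implies
$$
\operatorname{Dim}\{\theta:F_i\theta\in\mathcal X^*\text{ for all }i\}\le k\sum_ip_i+e^* . \tag{5}
$$
To see this, consider the compact set $\Theta_l=\{\theta:\|\theta\|\le l,\ F_i\theta\in\mathcal K_l\text{ for all }i\}$. Let $f_i$ be the indicator of the lattice cubes within distance $\|F_i\|_2$ of $R\mathcal K_l$. Then $\int f_i\le R^{k+o(1)}$, and the integrand equals one on the unit neighborhood of $R\Theta_l$. This neighborhood lies in a cube of side $O(R)$. Its volume bounds, up to a constant, the covering number of $\Theta_l$ at scale $1/R$.

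**Theorem 1.** *If $m>2k+1$ and $m>2k+\min\{\sigma,\sqrt{\mu m}\}$, then almost every $A$ has no ambiguity of rank one.*

*Proof.* Choose $i$ with $z:=z_i\ne0$, and write $z_j=\beta_jz$. Then
$$
(T_j-\beta_jT_i)v=x_j-\beta_jx_i .
$$
If $|\beta_j|\ne1$ for some $j$, the matrix on the left is invertible. Thus $z$ is a smooth function of $(x_i,x_j,\beta_j)$. All such $z$ lie in a fixed set of dimension at most $2k+1<m$, and (1) excludes them.

In the remaining case, there is $\phi\in\{\pm1\}^N$ such that $(v,z)$ belongs to
$$
\Theta_\phi=\{(v,z):F_i(v,z)\in\mathcal X^*\text{ for all }i\}.
$$
There are finitely many $\phi$. By (1), it suffices to bound the dimension of each $\Theta_\phi$ by a number smaller than $m$. We apply (5) with $p_i=2w_i/(1-\tau)$, where $0\le\tau<1$.

The quantity $e^*$ is subadditive over invariant decompositions $V'\oplus V''$. Indeed, let $W'=W\cap(V'\times V')$, and let $W''$ be the projection of $W$ onto $V''\times V''$. Then
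$$
\dim W=\dim W'+\dim W'',\qquad \dim F_iW\ge\dim F_iW'+\dim F_iW'' .
$$
By Lemma 2, the irreducible summands of dimension at least two contribute zero.

For the summand with character $\chi_a$, put $h_a=\sum_iw_i\phi_i\chi_a(g_i)$. Here $W$ is a subspace of a plane. The whole plane contributes at most zero. A line is annihilated by anchors of total weight at most $(1+|h_a|)/2$, so it contributes at most $1-(1-|h_a|)/(1-\tau)$. Therefore
$$
\operatorname{Dim}\Theta_\phi\le\frac{2k+\sum_a(|h_a|-\tau)_+}{1-\tau}. \tag{6}
$$

Suppose that $m>2k+\sigma$, and take $\tau=0$. Choose signs $b_a$ with $b_ah_a=|h_a|$. Lemma 1 gives
$$
\sum_a|h_a|\le\sum_iw_i\Big|\sum_ab_a\chi_a(g_i)\Big|\le\sigma ,
$$
so the right side of (6) is smaller than $m$.

Suppose instead that $m>2k+\sqrt{\mu m}$, and take $\tau=\frac12\sqrt{\mu/m}<\frac12$. The $h_a$ are diagonal entries of $\sum_iw_i\phi_iT_i$ in an orthonormal basis, so (3) gives $\sum_ah_a^2\le\mu$. Since $(|h|-\tau)_+\le h^2/(4\tau)$, the numerator in (6) is at most
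$$
2k+\tfrac12\sqrt{\mu m}<m-\tfrac12\sqrt{\mu m}=(1-\tau)m .\qquad∎
$$

### 3.4 Identifiability against ambiguities of higher rank

In higher rank, the coefficients relating the $z_i$ vary continuously, and the problem is nonlinear. The signal set may also have no tangent spaces. The next lemma provides a matrix that plays the role of a tangent projection.

**Lemma 3.** *Let $\Omega$ be a compact metric space with a Borel probability measure. Let $\theta:\Omega\to\mathbb R^d$ and $x_1,\dots,x_N:\Omega\to\mathcal K_l$ be continuous, and let $F_1,\dots,F_N$ be matrices with $d$ columns. Assume that*

1. *$\Pr(\|\theta-u\|\le\delta)\le C\delta^D$ for all $u\in\mathbb R^d$ and $\delta>0$;*
2. *$\|F_i(\theta-\theta')\|\le\varepsilon\|\theta-\theta'\|+C\|x_i-x_i'\|$ for all $i$ and for the values at any two points of $\Omega$.*

*Then there is a symmetric matrix $K$ such that*
$$
0\preceq K\preceq I,\qquad \operatorname{tr}K\ge D,\qquad \operatorname{tr}(F_iKF_i^{\rm T})\le k\|F_i\|_2^2+2d\varepsilon^2\quad\text{for all }i.
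$$

*Proof.* For large $\rho$, partition $\mathcal K_l$ into at most $\rho^{k/2+o(1)}$ Borel cells of diameter at most $\rho^{-1/2}$. Let $\xi_i$ be the cell containing $x_i$. Let $Y_t=\sqrt t\,\theta+Z$, where $Z$ is an independent standard Gaussian vector. Define
$$
J=\int_0^\rho\mathbb E\operatorname{Cov}(\theta\mid Y_t)\,dt,\qquad
J_i=\int_0^\rho\mathbb E\operatorname{Cov}(\theta\mid Y_t,\xi_i)\,dt .
$$
Further conditioning reduces the expected covariance. Comparing with the estimator $\mathbb E\theta$ for $t\le1$ and with $Y_t/\sqrt t$ for $t>1$, we obtain
$$
0\preceq J_i\preceq J\preceq(\log\rho+O(1))I .
$$

The identity of Guo, Shamai and Verdú [6] states that, for every square-integrable $\theta$,
$$
\frac{d}{dt}\,\mathrm I(\theta;Y_t)=\frac12\operatorname{tr}\mathbb E\operatorname{Cov}(\theta\mid Y_t),
$$
where $\mathrm I$ is the mutual information in nats. Applying it with and without conditioning on $\xi_i$ gives
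$$
\operatorname{tr}J=2\,\mathrm I(\theta;Y_\rho),\qquad
\operatorname{tr}(J-J_i)=2\,\mathrm I(\xi_i;Y_\rho)\le(k+o(1))\log\rho .
$$

By the first assumption, the density of $Y_\rho$ is everywhere at most
$$
\sum_{j\ge0}e^{-j^2/2}\,C\Big(\frac{j+1}{\sqrt\rho}\Big)^D=O(\rho^{-D/2}).
$$
The information $\mathrm I(\theta;Y_\rho)$ is the differential entropy of $Y_\rho$ minus that of $Z$. Hence $\operatorname{tr}J\ge D\log\rho-O(1)$.

Next, draw two points of $\Omega$ independently from the conditional law given $(Y_t,\xi_i)$. The second assumption gives
$$
\tfrac12\mathbb E\|F_i(\theta-\theta')\|^2\le\varepsilon^2\,\mathbb E\|\theta-\theta'\|^2+C^2/\rho .
$$
Integration over $t$ yields $\operatorname{tr}(F_iJ_iF_i^{\rm T})\le2\varepsilon^2\operatorname{tr}J_i+C^2$. Therefore
$$
\operatorname{tr}(F_iJF_i^{\rm T})\le\|F_i\|_2^2\operatorname{tr}(J-J_i)+2\varepsilon^2\operatorname{tr}J+C^2 .
$$
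Any limit point $K$ of $J/\log\rho$ as $\rho\to\infty$ has the required properties. ∎

**Theorem 2.** *If*
$$
m>\tfrac32k+1+\sqrt{\mu m}, \tag{7}
$$
*then almost every $A$ has no ambiguity of rank at least two.*

*Proof.* Rank $n$ forces $A=0$, so fix $2\le r<n$ and an index $l$. The ambiguities of rank $r$ with all $x_i\in\mathcal K_l$ form a locally closed subset of a Euclidean space. By second countability, it suffices to show that each point $\omega^0$ of this subset has a compact relative neighborhood $\Omega$ whose operators form a null set. A superscript $0$ denotes values at $\omega^0$.

*Local coordinates.* Choose a basis matrix $U\in\mathbb R^{n\times r}$ of the span of the $z_i^0$ such that
$$
z_i^0=U\alpha_i^0,\qquad \sum_iw_i\alpha_i^0(\alpha_i^0)^{\rm T}=I_r .
$$
Let the rows of $Q\in\mathbb R^{(n-r)\times n}$ be an orthonormal basis of the orthogonal complement of this span.

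Near $\omega^0$, the vectors $\alpha_i=U^\dagger z_i$ still span $\mathbb R^r$, where $U^\dagger$ is the pseudo-inverse. The $z_i$ span only $r$ dimensions, so there is a unique matrix $L$ with $Qz_i=L\alpha_i$ for all $i$. It depends continuously on $\omega$ and vanishes at $\omega^0$. Since $z_i=(U+Q^{\rm T}L)\alpha_i$, we have
$$
A(U+Q^{\rm T}L)=0 . \tag{8}
$$

Set $\theta=(v,L)\in\mathbb R^d$, where $d=n+(n-r)r$, and define
$$
F_i\theta=QT_iv-L\alpha_i^0,\qquad\text{so that}\qquad\|F_i\|_2^2\le1+\|\alpha_i^0\|^2 .
$$
For an ambiguity, $F_i\theta=Qx_i+L(\alpha_i-\alpha_i^0)$. For two ambiguities, it follows that
$$
F_i(\theta-\theta')=Q(x_i-x_i')+(L-L')(\alpha_i-\alpha_i^0)+L'U^\dagger\big(T_i(v-v')-(x_i-x_i')\big).
$$
Choose $\varepsilon>0$ so that (7) remains true when $d\varepsilon^2$ is added to its right side. Both $\alpha_i-\alpha_i^0$ and $L'$ are small near $\omega^0$. Hence the second assumption of Lemma 3 holds on a sufficiently small compact neighborhood $\Omega$.

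*The constraints on $A$.* Suppose that the compact set of operators occurring in $\Omega$ has positive measure. Draw $A$ uniformly from it, and select the lexicographically smallest point of $\Omega$ with that operator. This Borel selection defines a probability measure on $\Omega$.

If $\theta$ is within distance $\delta$ of a fixed point $(\bar v,\bar L)$, then (8) gives $\|A(U+Q^{\rm T}\bar L)\|_{\rm F}=O(\delta)$. The smallest singular value of $U+Q^{\rm T}\bar L$ is at least that of $U$. Thus each row of $A$ has a component of size $O(\delta)$ in a fixed $r$-dimensional subspace. This event has probability $O(\delta^{rm})$, uniformly in $(\bar v,\bar L)$.

Lemma 3 now provides $K$ with $\operatorname{tr}K\ge rm$ and
$$
\operatorname{tr}(\Gamma K)\le(r+1)k+2d\varepsilon^2,\qquad\text{where }\ \Gamma=\sum_iw_iF_i^{\rm T}F_i . \tag{9}
$$

*The trace estimate.* In the coordinates $(v,L)$,
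$$
\Gamma=\begin{bmatrix}I-\Pi&-H^{\rm T}\\-H&I\end{bmatrix},\qquad
\Pi=\sum_iw_iT_i^{\rm T}(I-Q^{\rm T}Q)T_i,\qquad
Hv=\sum_iw_iQT_iv(\alpha_i^0)^{\rm T}.
$$
We have $\Pi\succeq0$ and $\operatorname{tr}\Pi=r$. Applying (3) to each coordinate of $\alpha_i^0$ gives $\|H\|_{\rm F}^2\le r\mu$.

Let $K_{21}$ be the lower-left block of $K$, and let $\Delta=\operatorname{diag}(I,-I)$. The matrices $K$ and $\Delta K\Delta$ are positive semidefinite, so
$$
4\|K_{21}\|_{\rm F}^2=\|K\|_{\rm F}^2-\operatorname{tr}(K\Delta K\Delta)\le\|K\|_{\rm F}^2\le\operatorname{tr}K .
$$
Consequently,
$$
\operatorname{tr}(\Gamma K)\ge\operatorname{tr}K-r-\sqrt{r\mu\operatorname{tr}K}.
$$
Together with (9), this shows that $y=\operatorname{tr}K/r\ge m$ satisfies
$$
y-\sqrt{\mu y}\le\Big(1+\frac1r\Big)k+1+d\varepsilon^2\le\frac32k+1+d\varepsilon^2 .
$$
The left side is increasing for $y\ge\mu$, and (7) implies $m>\mu$. This contradicts the choice of $\varepsilon$. ∎

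### 3.5 Theoretical evaluation for sufficiency

Combining the two scenarios gives our main upper bound.

**Theorem 3.** *Let $G$ be any compact group, and let $\mathcal X$ be invariant with $\operatorname{Dim}\mathcal X\le k$. Almost every $A\in\mathbb R^{m\times n}$ identifies $\mathcal X$ under any one of the following conditions.*

- (a) $k\ge2$ *and* $m>2k+\max\{1,\sqrt{\mu m}\}$.
- (b) $m>2k+1+\sqrt{\mu m}$.
- (c) $m>2k+\max\{\sigma,\frac43(\mu+1)\}$.
- (d) $\nu\le2$, $k\ge4\mu+1$ *and* $m\ge2k+\mu+1$.

*Proof.* Each condition implies the hypotheses of Theorem 1, where we use (2) for (d). It remains to check (7).

For (b) this is immediate, and for (a) it follows from $\frac32k+1\le2k$. For (c), combine $\frac34m>\frac32k+\mu+1$ with $\sqrt{\mu m}\le\mu+m/4$.

For (d), monotonicity reduces the check to the value $m=2k+\mu+1$. There, (7) is equivalent to $k^2>4\mu(k+1)$, which holds because $4\mu\le k-1$. ∎

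### 3.6 Remarks on sufficiency analysis

- Condition (b) holds whenever $m>2k+\mu+1+\sqrt{\mu(2k+1)}$. One extra term therefore repairs the conjecture for all groups.
- By (c), an excess over $2k$ larger than $\frac43(\mu+1)$ can come only from the sign characters of the action.

## 4 Necessity analysis

We begin with the simplest counterexample. Horizontal and vertical flips split the images on a grid with even sides into four subspaces $V_1,\dots,V_4$ of dimension $n/4$, according to their parity in each direction. Let $\mathcal X=V_1\cup\dots\cup V_4$, so that $k=\mu=n/4$.

For $m<n$, almost every $A$ has a kernel vector $z=z_1+z_2+z_3+z_4$ with all $z_j\in V_j$ nonzero. Put $v=z-2z_1\notin\mathcal X$. Each flip changes an even number of the four signs. Hence $T_gv=\pm(z-2z_j)$ for some $j$, and
$$
AT_gv=\mp2Az_j\in A\mathcal X .
$$
Thus all $n$ measurements are needed, whereas the conjecture predicts that $m>3n/4+1$ suffices. This disproves it for $n\ge12$.

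### 4.1 Theoretical evaluation for necessity

The example extends as follows.

**Lemma 4.** *Suppose that the action has finite image. Let $V$ be an invariant subspace of dimension $p$, and let $B$ be an orthogonal map of $V$. Suppose that for every $g$ there is a sign $\phi_g$ such that $T_gB-\phi_gI$ has rank $k$ on $V$, where $1\le k<p$.*

1. *There is an invariant finite union of $k$-dimensional subspaces that almost every $A$ fails to identify whenever $m<p$.*
2. *If $p<n$, there is a compact invariant set of box-counting dimension $k$ that almost every $A$ fails to identify whenever $m\le p$.*

*Proof.* Let $\mathcal X=\bigcup_{g,h}T_h(T_gB-\phi_gI)V$. This is an invariant finite union of $k$-dimensional subspaces of $V$.

For Gaussian $A$ and $m<p$, the space $\ker A\cap V$ is a uniformly distributed nonzero subspace of $V$. Almost surely, it contains a vector $z$ with $Bz\notin\mathcal X$. Since
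$$
AT_gBz=A(T_gB-\phi_gI)z\in A\mathcal X
$$
for all $g$, the first claim follows.

For the second claim, choose a unit vector $u\perp V$ and set
$$
\mathcal X'=\{x+\lambda T_hu:\ x\in\mathcal X,\ \|x\|\le1,\ h\in G,\ \lambda\in\{0,\pm1,\pm\tfrac12,\pm\tfrac14,\dots\}\}.
$$
This set is compact and invariant. Its dimension is $k$, because the values of $\lambda$ form a set of box-counting dimension zero.

If $m\le p$, the same argument in $V\oplus\mathbb Ru$ shows that almost every $A$ has a kernel vector $z+\lambda u$ with $z\in V$, $Bz\notin\mathcal X$ and $\lambda\ne0$. Rescale it so that $\lambda\in\{1,\frac12,\frac14,\dots\}$ and $\|z\|\le\frac12$. Then
$$
T_gBz-\phi_g(z+\lambda u)\in\mathcal X'\qquad\text{for all }g .
$$
On the other hand, $Bz\notin\mathcal X'$, because $\mathcal X'\cap V\subset\mathcal X$. ∎

The failure persists when the learner knows the dimension of the model. We may add to the model the lines through the orbit of $Bz$ in the first case, and the finite orbit itself in the second. This gives a different invariant cone or compact set with the same dimension and the same measurements.

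**Theorem 4.** *Let $q\ge2$ be a power of two, let $c\ge1$ be an integer, and put $k_0=cq(q-1)/2$.*

1. *Every compact group with $\nu\ge q^2$ has an action with $\mu=c$ and an invariant finite union of $k_0$-dimensional subspaces that almost every $A$ fails to identify whenever $m<2k_0+qc$.*
2. *For every integer $k\ge k_0$, some finite abelian group has an action with $\mu=c$ and a compact invariant set of dimension $k$ that almost every $A$ fails to identify whenever $m\le2k+qc$.*

*In particular, the conjecture fails for some action of every compact group with $\nu>2$.*

*Proof.* Write $q=2^j$. If $\nu\ge q^2$, then $2j$ independent sign characters map $G$ onto $\mathbb F_2^j\times\mathbb F_2^j$.

Index the coordinates of $V=\mathbb R^{cq^2}$ by pairs $(a,b)\in\mathbb F_2^j\times\mathbb F_2^j$, each repeated $c$ times. Define
$$
T_{(g,h)}=\operatorname{diag}\big((-1)^{g\cdot a+h\cdot b}\big),\qquad
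B=\operatorname{diag}\big((-1)^{a\cdot b}\big),\qquad
\phi_{(g,h)}=(-1)^{g\cdot h}.
$$
Every character occurs $c$ times, so $\mu=c$. Over $\mathbb F_2$, we have
$$
a\cdot b+g\cdot a+h\cdot b=(a+h)\cdot(b+g)+g\cdot h .
$$
Thus a diagonal entry of $T_{(g,h)}B-\phi_{(g,h)}I$ is nonzero exactly when $(a+h)\cdot(b+g)=1$. There are $q(q-1)/2$ such pairs, so the rank is $k_0$. Since $\dim V=2k_0+qc$, Lemma 4 proves the first claim. Taking $q=2$ and $c=3$ gives failure at $m=11>2k_0+\mu+1=10$.

For the second claim, let $\ell=k-k_0$ and use the group $\mathbb F_2^{2j}\times\mathbb Z_3^{\ell+1}$. Add $\ell+1$ planes, each rotated by its own factor $\mathbb Z_3$. This leaves $\mu$ unchanged.

Include $\ell$ of these planes in $V$, and let $B$ be a reflection on each. On such a plane, $T_gB$ is a reflection, so both $T_gB-I$ and $T_gB+I$ have rank one. The total rank is now $k$, and $\dim V=2k+qc<n$. The second part of Lemma 4 applies. ∎

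### 4.2 Evaluation for image transformations

For a fixed action, let $m^*$ be the least $m$ such that every invariant set of dimension at most $k$ is identified by almost every $A$.

**Theorem 5.** *Let $\mathbb Z_a\times\mathbb Z_b$ act by cyclic shifts on $a\times b$ images with $c$ channels. Let $k$ be an integer with $2k+2c<n=abc$. Then*
$$
m^*=\begin{cases}2k+2c+1&\text{if $a$ and $b$ are even and } k\ge c,\\[2pt] 2k+c+1&\text{if $a$ or $b$ is odd and } k\ge4c+1.\end{cases}
$$

*Proof.* Every complex character occurs $c$ times, so $\mu=c$. The real action consists of $\nu c$ lines and $(n-\nu c)/2$ rotation planes.

Suppose that $a$ and $b$ are even. Then $\nu=4$, and (2) gives $\sigma\le2c$. Since $\frac43(c+1)<2c+1$, Theorem 3(c) gives the upper bound. The $4c$ lines carry the action in Theorem 4 with $q=2$. Add $k-c$ rotation planes to them, with $B$ a reflection on each. Lemma 4 then applies with $p=2k+2c<n$.

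Otherwise $\nu\le2$, and Theorem 3(d) gives the upper bound. Let $V$ consist of the $c$-dimensional space of constant images and $k$ rotation planes. Take $B=I$ on the constant images, a reflection on each plane, and $\phi_g=1$. Lemma 4 applies with $p=2k+c<n$. ∎

Table 1 evaluates the bounds in four cases. Dyadic shifts act by bitwise exclusive-or on pixel indices. For that row, the lower bound uses Lemma 4 with the construction of Theorem 4 on a subgroup of $128^2$ Walsh characters, and the upper bound is Theorem 3(a).

**Table 1.** Least number of measurements given by each bound.

| Action | $\mu$ | $k$ | Best cyclic subgroup [13] | Conjectured | Exact $m^*$ |
|---|---|---|---|---|---|
| Flips, $28\times28$, one channel | 196 | 196 | exceeds $n$ | 590 | 784 |
| Shifts, $256\times256$, three channels | 3 | 100 | 970 | 205 | 207 |
| Shifts, $255\times255$, three channels | 3 | 100 | 967 | 205 | 204 |
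| Dyadic shifts, $256\times256$, one channel | 1 | 8128 | 49026 | 16259 | 16385 |

### 4.3 Remarks on necessity analysis

- Let $\mu$ be an integer, let $q$ be a power of two, and let $k=\mu q(q-1)/2\ge2$. Theorem 4 gives failure at $m=\mu q^2$, which solves $m=2k+\sqrt{\mu m}$. By Theorem 3(a), one more measurement always suffices. The worst-case value of $m^*$ is therefore exactly $2k+q\mu+1$.
- For arbitrary integers $k\ge\mu\ge1$, the largest admissible $q$ in Theorem 4 satisfies $q\mu>\sqrt{k\mu/2}$. With Theorem 3(b), the worst-case value of $m^*$ is $2k+\Theta(\sqrt{k\mu})$. In particular, no bound of the form $2k+C(\mu+1)$ holds for all groups.
- For a fixed group with $\nu=q^2\ge4$, Theorem 3(c) shows that $m>2k+\sqrt\nu\,\mu$ suffices whenever $\mu\ge2$. By Theorem 4, the coefficient $\sqrt\nu$ cannot be reduced.

## 5 Conclusions

We studied how many generic measurements determine a group-invariant signal set, and showed that the conjecture of Tachella, Chen and Davies is false.

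The sufficiency analysis gave the condition $m>2k+\max\{1,\sqrt{\mu m}\}$ for all compact groups and all $k\ge2$, with no smoothness assumption on the signal set. It also gave a refined bound in terms of the sign characters of the action.

The necessity analysis showed that this condition is exact for an infinite family of parameters, and that every compact group with more than one closed subgroup of index two admits a counterexample. Together, the two analyses gave the exact threshold for two-dimensional shifts.

For groups with at most one closed subgroup of index two, we proved the conjectured bound when $k\ge4\mu+1$. For smaller $k$, our argument gives $\frac43(\mu+1)$ in place of $\mu+1$. Removing this factor, and treating structured operators such as subsampled Fourier matrices, are left for future work.
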